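\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convex Scoring Functions Are Complete for\\ Efficient Risk-sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to optimize a static risk measure is to express it through a scoring function and to solve one risk-neutral problem for each value of an auxiliary variable. We prove a converse for every H\"older continuous law-invariant risk measure that is quasi-concave under mixtures. Such a risk measure is polynomially learnable wherever expected losses are if and only if it is approximated within $\epsilon$ by a convex scoring representation with one real auxiliary variable and Lipschitz constants polynomial in $1/\epsilon$. Under the nonuniform exponential time hypothesis, the same condition characterizes polynomial-time planning, even when the planner may read the code of a risk-neutral solver. For risk measures representable by linear programs, it also characterizes the existence of a fully polynomial-time approximation scheme in finite constrained Markov decision processes. Finite processes without constraints are an exception. We construct a risk measure that violates the condition and still has an approximation scheme there, obtained by applying the approximation method for monotone circuits to value iteration.

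\vspace{0.1in}
\noindent\textbf{Keywords}: Risk-sensitive reinforcement learning, convex scoring function, two-stage optimization, complexity dichotomy, monotone circuits
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) has a large supply of methods for minimizing an expectation. A risk-sensitive agent instead faces the problem
\begin{equation}\label{prob:main}
\inf_{\pi}\rho(Y),\qquad Y=\sum_{t=0}^{T-1}c(S_t,A_t,S_{t+1}),
\end{equation}
where $\rho$ is a risk measure. It is natural to ask for which $\rho$ the efficiency of risk-neutral methods carries over to \eqref{prob:main}.

The known answers share one idea. Once the accumulated cost is added to the state, minimizing an expected loss $\E[u(Y)]$ is a risk-neutral problem, and many risk measures are infima over families of expected losses. \citet{BO11} use this for Expected Shortfall (ES), \citet{BG21} for spectral risk measures, and \citet{WLKS24} for optimized certainty equivalents. \citet{HLY25} treat the class
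\begin{equation}\label{eq:scoring}
\rho(Y)=\inf_{\upsilon}h\big(\E[f(Y,\upsilon)],\upsilon\big),
\end{equation}
in which the scoring function $f$ is convex in a real auxiliary variable $\upsilon$ and $h$ is strictly increasing in its first argument. \citet{CL26} give sample complexity bounds for auxiliary variables of finite dimension. These results provide sufficient conditions. They leave open whether another method could efficiently handle risk measures beyond the reach of \eqref{eq:scoring}.

A similar gap exists in optimization. Quasi-concave objectives of low rank have approximation schemes over polytopes \citep{GR13}, whereas hardness is known for particular objectives, such as $\ell_p$-norm maximization \citep{KKW15} and exact mean-variance control \citep{MT13}. In oracle models, the containment of convex bodies is tied to their approximation by polytopes \citep{B01,ERRS26}, but such arguments do not apply to an algorithm that reads its whole input. To our knowledge, no necessary and sufficient condition has been given for an arbitrary quasi-concave objective. Our contributions are as follows.

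Firstly, we show that the class \eqref{eq:scoring} is complete (Theorem \ref{thm:main}). A H\"older continuous quasi-concave risk measure reduces efficiently to risk-neutral RL exactly when it has approximate representations \eqref{eq:scoring} with polynomial Lipschitz constants. For the number of episodes this is unconditional. For running time it holds under the nonuniform exponential time hypothesis. No differentiability, monotonicity, coherence or parametric form is assumed.

Secondly, we prove quantitative lower bounds. If about $N$ values of the auxiliary variable are needed, then learning needs about $N$ episodes in a class where expected losses are easy (Theorem \ref{thm:learn}), and planning encodes satisfiability on $\Omega(\log N)$ variables (Theorem \ref{thm:plan}). The reduction is built from the level sets of $\rho$ itself. When these have small linear programming descriptions, the hard instances are constrained Markov decision processes (MDPs) with two states.

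Thirdly, we show that the converse fails in finite MDPs without constraints (Theorem \ref{thm:exception}). There, one can sometimes optimize in polynomial time over superpolynomially many values of the auxiliary variable, although no polynomial subfamily approximates the risk. The algorithm turns the lower bound method of \citet{R85} into a search procedure.

Finally, we classify mean-dispersion objectives. Among the penalties $\E|Y-Y'|^p$ with $0<p\le2$, only the variance reduces efficiently to risk-neutral RL.

Section \ref{sec:setup} fixes the notation, and Section \ref{sec:model} defines the notions of efficiency. Section \ref{sec:method} states the results and the constructions behind them. Section \ref{sec:app} contains the application. The proofs are in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:setup}

\subsection{Markov Decision Process}

We consider MDPs with a finite horizon $T$ and nonnegative costs, scaled so that $Y\in[0,1]$. Policies may be randomized and may depend on the history. Let $\mathcal P$ be the set of probability laws on $[0,1]$, equipped with the Wasserstein distance $W_1$, and let $\mu^\pi\in\mathcal P$ be the law of $Y$ under the policy $\pi$. Write $\mu(u)=\int u\,\mathrm d\mu$. A \emph{loss} is a continuous function $u:[0,1]\to[0,1]$, and its \emph{inner problem} is $\inf_\pi\mu^\pi(u)$.

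A \emph{finite} MDP is given by tables of rational numbers, with $T$ in unary. A finite \emph{constrained} MDP also has finitely many constraints $\E[\sum_t c_j(S_t,A_t)]\le b_j$, which are assumed feasible and must be met exactly. After the costs $c$ are rounded to a grid, its inner problems are linear programs in the occupation measure of the augmented process \citep{A99}.

\subsection{Risk Measures and Scoring Functions}

We regard a law-invariant risk measure as a function on $\mathcal P$, rescaled to take values in $[0,1]$.

\begin{assumption}\label{ass}
There are $c_0\ge1$ and $\beta\in(0,1]$ such that, for all $\mu,\nu\in\mathcal P$ and $a\in[0,1]$,
\begin{itemize}
\item[(1)] $|\rho(\mu)-\rho(\nu)|\le c_0W_1(\mu,\nu)^\beta$;
\item[(2)] $\rho(a\mu+(1-a)\nu)\ge\min\{\rho(\mu),\rho(\nu)\}$.
\end{itemize}
\end{assumption}

Condition (2) says that tossing a coin between two policies never beats both. Every functional of the form \eqref{eq:scoring} satisfies it, whatever the space in which $\upsilon$ ranges. Assumption \ref{ass} covers ES, variance, mean-variance, expectiles, distortion risk measures with a concave H\"older distortion, and infima of arbitrary families of uniformly Lipschitz expected losses. It excludes the entropic Value-at-Risk, which violates (1).

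A function of $\epsilon\in(0,1/2]$ is called \emph{polynomial} if it is at most $\epsilon^{-C}$ for some constant $C$. Constants denoted by $C$ may depend on $\rho$.

\begin{definition}[Polynomial convex scoring representation]\label{def:rep}
The risk measure $\rho$ has a polynomial convex scoring representation if there is a polynomial $\Lambda=\Lambda(\epsilon)\ge1$ with the following property. For each $\epsilon$ there are $f:[0,1]^2\to[0,1]$, convex in its second argument, and $h:\R\times[0,1]\to\R$, strictly increasing in its first argument, both $\Lambda$-Lipschitz in each argument, such that
$$
\Big|\rho(\mu)-\min_{\upsilon\in[0,1]}h\big(\mu(f(\cdot,\upsilon)),\upsilon\big)\Big|\le\epsilon\qquad\text{for all }\mu\in\mathcal P.
$$
\end{definition}

\begin{definition}[Scoring complexity]
The scoring complexity $N_\rho(\epsilon)$ is the least $N$ for which there are losses $u_1,\dots,u_N$ and nondecreasing functions $h_1,\dots,h_N$ with $|\rho(\mu)-\min_jh_j(\mu(u_j))|\le\epsilon$ for all $\mu\in\mathcal P$.
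\end{definition}

Thus $N_\rho$ counts values of the auxiliary variable, whereas the elicitation complexity of \citet{FK21} counts dimensions. The following lemma bounds it from below.

\begin{lemma}\label{lem:mix}
Suppose that $\mu_1,\dots,\mu_N$ have risk at most $t$, and that any two of them have a mixture of risk greater than $t+2\epsilon$. Then $N_\rho(\epsilon)\ge N$.
\end{lemma}

\section{Problem Formulation}\label{sec:model}

An objective is \emph{learned to accuracy $\delta$ with $m$ episodes} in a class of MDPs if some learner, after $m$ episodes in any unknown member of the class, returns a $\delta$-optimal policy with probability at least $2/3$.

\begin{definition}[Statistical reducibility]
The risk measure $\rho$ is statistically reducible if it can be learned with polynomially many episodes in every class in which all inner problems can be learned within a common polynomial bound.
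\end{definition}

We next consider running time. An arbitrary $\rho$ has no finite description. All algorithms and reductions may therefore read an advice string of polynomial length, which depends on $\rho$, on the accuracy parameters and on the input length, but not on the input. Our lower bounds then also cover randomized algorithms. Our upper bounds use advice that depends only on $\rho$ and $\epsilon$. We call $\rho$ \emph{evaluable} if its value at a finitely supported rational law can be computed within $\delta$ in time polynomial in $1/\delta$ and the input length.

A \emph{solver of precision $m$} for an MDP is a Boolean circuit. Its input is a piecewise linear loss $u$ whose knots and knot values lie in $\{0,1/m,\dots,1\}$. Its output is the code of a policy $\pi$ and a number within $1/m$ of both $\mu^\pi(u)$ and the value of the inner problem. To \emph{plan to accuracy $\epsilon$} is to return an $\epsilon$-optimal policy for \eqref{prob:main} together with the optimal risk up to an error $\epsilon$.

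\begin{definition}[Computational reducibility]
The risk measure $\rho$ is computationally reducible if, for some polynomial $m(\epsilon)$, one algorithm plans to accuracy $\epsilon$ from the description of any solver of precision $m(\epsilon)$, in time polynomial in $1/\epsilon$ and the size of the solver.
\end{definition}

The algorithm may inspect the solver in any way it likes. For finite MDPs, a \emph{fully polynomial-time approximation scheme} (FPTAS) plans to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the size of the tables. Let $\Delta_n$ be the simplex of laws on $\{0,1/n,\dots,1\}$.

\begin{definition}[LP-representability]\label{def:lp}
The risk measure $\rho$ is LP-representable if, for all $n$, $s$ and $\eta\in(0,1)$, some set $Q$ with
$$
\{x\in\Delta_n:\rho(x)\ge s+\eta\}\subset Q\subset\{x\in\Delta_n:\rho(x)\ge s\}
$$
is a coordinate projection of a polytope whose inequalities have total bit size polynomial in $n/\eta$.
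\end{definition}

For example, a distortion risk measure equals $\frac1n\sum_{j=1}^ng(x_j+\dots+x_n)$ on $\Delta_n$. If $g$ is concave and H\"older, a piecewise linear approximation of $g$ shows that it is LP-representable.

We use the nonuniform form of the exponential time hypothesis of \citet{IP01}, and refer to it as ETH: there is $a>0$ such that, for all large $k$, every circuit deciding 3-SAT on $k$ variables has size at least $2^{ak}$.

\section{Methodology}\label{sec:method}

Our main result is the following.

\begin{theorem}[Completeness of convex scoring functions]\label{thm:main}
Under Assumption \ref{ass}, the following statements are equivalent:
\begin{itemize}
\item[(1)] $\rho$ has a polynomial convex scoring representation;
\item[(2)] $N_\rho$ is polynomial;
\item[(3)] $\rho$ is statistically reducible.
\end{itemize}
They imply both of the following:
\begin{itemize}
\item[(4)] $\rho$ is computationally reducible;
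\item[(5)] $\rho$ has an FPTAS in finite constrained MDPs.
\end{itemize}
Under ETH, statements (1)--(4) are equivalent. If in addition $\rho$ is LP-representable, all five are equivalent.
\end{theorem}

Parts 1 and 2 develop the ingredients under Assumption \ref{ass}. Part 3 treats finite MDPs without constraints.

\subsection{Part 1: Construction of the Scoring Function}\label{sec:geometry}

Quasi-concave duality represents a functional as an infimum of monotone functions of linear forms; see \citet{CMMM11}. We need a quantitative version, which gives either a short representation or many well separated obstructions to one.

Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer. Choose a polynomial integer $n$ such that laws at distance at most $2/n$ differ in risk by at most $\epsilon$. Put $\Delta=\Delta_n$ and $r=1/(4n(n+1))$. Define an affine map $R:\mathcal P\to\Delta$ by splitting each point between its two neighbouring grid points, preserving the mean, and then mixing in the uniform law on the grid with weight $1/(2n)$. Then $W_1(\mu,R\mu)\le1/n$, and all coordinates of $R\mu$ are at least $2r$. Let $\mathbb H$ be the affine hull of $\Delta$, with the Euclidean distance. For $x\in\mathbb H$ it follows that
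\begin{equation}\label{eq:round}
|x-R\mu|\le r\quad\Longrightarrow\quad x\in\operatorname{int}\Delta\ \text{ and }\ |\rho(x)-\rho(\mu)|\le\epsilon.
\end{equation}

Let $\rho^*=\max\rho$. Choose a law $\mu_0$ within distance $2/n$ of a maximizer, with atoms and masses in $\{0,1/n,\dots,1\}$. From now on, the origin of $\mathbb H$ is $o=R\mu_0$, and $B$ is its unit ball. For $s\le\rho^*-2\epsilon$, define the compact convex set $K_s$, its polar and its gauge by
$$
K_s=\{x\in\Delta:\rho(x)\ge s\},\quad K_s^\circ=\{w\in\mathbb H:\ip xw\le1\ \ \forall x\in K_s\},\quad\gamma_s(x)=\max_{w\in K_s^\circ}\ip xw.
$$
By \eqref{eq:round}, we have $rB\subset K_s\subset\Delta\subset2B$, and hence $K_s^\circ\subset r^{-1}B$. We use the parameters
\begin{gather*}
\sigma=\frac r{16},\qquad\lambda=\frac{r^3}8,\qquad k_0=\Big\lceil3n\log_2\frac{33}{r^2}\Big\rceil,\qquad\theta=\frac1{20k_0},\qquad G=\frac{4k_0}\sigma,\\
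\tau=\frac\theta{4G},\qquad J=\Big\lceil\frac3{r\lambda\tau^2}\Big\rceil,\qquad\eta=\frac\epsilon{2J}.
\end{gather*}
They and their reciprocals are polynomial, and $2\tau<\sigma$. A \emph{level} is a nonnegative multiple $s$ of $2\eta$ with $s+2\eta\le\rho^*-2\epsilon$.

\begin{definition}[Exposed family]
A pair $(x,z)\in\Delta\times K_s^\circ$ is exposed at level $s$ if $\rho(x)=s$ and
\begin{equation}\label{eq:exposed}
w\in K_{s+2\eta}^\circ,\quad\ip xw\ge1\quad\Longrightarrow\quad|w-z|\le\tau.
\end{equation}
An exposed family is a set of pairs $(x_i,z_i)$, exposed at a common level, with $|z_i-z_j|>\sigma$ for $i\ne j$.
\end{definition}

Condition \eqref{eq:exposed} says that essentially one loss ranks $x$ ahead of all laws in $K_{s+2\eta}$. Let $N$ be the largest size of an exposed family, with $N=1$ if there is no exposed pair. Comparing volumes gives $N\le(33/r^2)^n$.

\begin{proposition}\label{prop:structure}
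There are $1\le M\le\epsilon^{-C}N$, numbers $s_0,\dots,s_M\in[0,1]$ and functions $u_0,\dots,u_M:[0,1]\to\R$, with polynomial supremum norms and Lipschitz constants, such that
\begin{equation}\label{eq:normal}
\Big|\rho(\mu)-\min_j\max\{s_j,\mu(u_j)\}\Big|\le5\epsilon\qquad\text{for all }\mu\in\mathcal P.
\end{equation}
Moreover, $\epsilon^{C}N_\rho(5\epsilon)\le N\le N_\rho(\eta/2)$, and $\rho$ has a representation as in Definition \ref{def:rep} with error $6\epsilon$ and $\Lambda\le\epsilon^{-C}N^2$.
\end{proposition}

\begin{remark}
One real auxiliary variable suffices because $h$ can cancel the convexity added to $f$. The outer objective need not be convex in $\upsilon$, and our upper bounds minimize it on a grid.
\end{remark}

\subsection{Part 2: Lower Bounds for Learning and Planning}

An exposed family lets us hide one good action among $N$ candidates, in such a way that each loss has reason to try at most one of them.

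\begin{theorem}[Learning]\label{thm:learn}
For each $\epsilon$ as above, there is a class of one-period MDPs with two properties. Every inner problem can be learned to accuracy $\delta$ with $O(\delta^{-2})$ episodes, with an absolute constant. Learning $\rho$ to accuracy $\eta$ needs at least $\epsilon^CN_\rho(5\epsilon)-1$ episodes.
\end{theorem}

Nothing can be hidden from a planner, and the exposed family may be far too large to list. We therefore label its members by truth assignments, using a few affine functions. The labels come from randomly shifted Gaussian projections, as in the hashing scheme of \citet{DIIM04}.

\begin{lemma}\label{lem:hash}
There is an absolute constant $c_1>0$ with the following property. For an exposed family of size $N\ge4$ and $k\le c_1\log_2N$, there are $G$-Lipschitz affine functions $\ell_1,\dots,\ell_k$ on $\mathbb H$, with $|\ell_j(0)|\le2$ and rational coefficients of polynomial bit size, such that for every $\omega\in\{0,1\}^k$ some $z_i$ satisfies
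$$
\lfloor\ell_j(z_i)\rfloor\equiv\omega_j\pmod2\quad\text{and}\quad\dist(\ell_j(z_i),\Z)\ge\theta/2\qquad\text{for all }j.
$$
\end{lemma}

Every valid inequality $\ip xw\le1$ for a level set now carries a truth assignment. Given a formula, we keep the inequalities whose assignment violates a clause and relax the others. If the formula is unsatisfiable, the set does not change. Otherwise, it acquires a law of lower risk. Each clause involves only three of the $\ell_j$, so the new set has a short description.

\begin{theorem}[Planning]\label{thm:plan}
For a suitable $C$, let $1\le k\le c_1\log_2(\epsilon^CN_\rho(5\epsilon))$. In each of the two cases below, there are a number $s$ and a map from 3-CNF formulas on $k$ variables to MDPs such that the optimal risk is at most $s$ for satisfiable formulas and at least $s+\eta$ for unsatisfiable ones.
\begin{itemize}
\item[(1)] If $\rho$ is evaluable, the MDP has one period, and a solver of any precision $m$ can be constructed in time polynomial in $m/\epsilon$.
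\item[(2)] If $\rho$ is LP-representable, the MDP is a finite constrained MDP with two states and two periods, and can be constructed in time polynomial in $1/\epsilon$.
\end{itemize}
\end{theorem}

\subsection{Part 3: Finite MDPs without Constraints}

One might expect the scoring complexity to govern ordinary finite MDPs as well. It does not.

\begin{theorem}[An exception]\label{thm:exception}
There is a countable family $\mathcal F$ of finite subsets of $[0,1]$ such that
$$
\rho(\mu)=\inf_{F\in\mathcal F}\mu\big(\dist(\cdot,F)\big),\qquad\text{with }\dist(\cdot,\emptyset)=1,
$$
satisfies Assumption \ref{ass} and has an FPTAS in finite MDPs without constraints, although $N_\rho$ is not polynomial.
\end{theorem}

This risk measure is an absolute deviation with set-valued forecasts, built for the purpose. The theorem needs no complexity hypothesis. It rests on the familiar observation that dynamic programs are monotone circuits; see \citet{J15}. A \emph{monotone circuit} has binary AND and OR gates and constants, and it accepts a set if it outputs $1$ on the indicator vector of the set.

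\begin{proposition}\label{prop:circuit}
For every $D\ge1$ there are arbitrarily large $n$ and a family $\mathcal F_D$ of subsets of $\{1,\dots,n\}$ with the following properties.
\begin{itemize}
\item[(1)] At least $n^D$ nonempty members of $\mathcal F_D$ are maximal under inclusion.
\item[(2)] Given a monotone circuit with $S$ gates, an algorithm with $n^{O(1)}$ bits of advice lists members of $\mathcal F_D$ in time $(Sn)^{O(1)}$. If the circuit accepts a member, then it accepts a listed member.
\end{itemize}
The algorithm and the exponents do not depend on $D$, and the advice does not depend on $S$.
\end{proposition}

The family consists of layers of increasingly sparse sets. We approximate the circuit by the sunflower method \citep{R85,AB87}. Either an accepted set occurs in a layer small enough to enumerate, or every accepted set contains one of polynomially many short terms, from which it can be decoded.

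\section{Application: Mean-Dispersion Objectives}\label{sec:app}

Let $\varphi$ be a symmetric H\"older function on $[0,1]^2$ such that the kernel
$$
\varphi_0(y,y')=\varphi(y,0)+\varphi(0,y')-\varphi(y,y')-\varphi(0,0)
$$
is positive semidefinite. With $Y'$ an independent copy of $Y$, consider
\begin{equation}\label{eq:dispersion}
\rho(Y)=\E[Y]+\E[\varphi(Y,Y')].
\end{equation}
The choice $\varphi=(y-y')^2/2$ gives mean-variance, and $\varphi=|y-y'|$ gives a mean-Gini objective.

\begin{proposition}\label{prop:dispersion}
After rescaling, \eqref{eq:dispersion} satisfies Assumption \ref{ass} and is LP-representable. Its scoring complexity is polynomial if and only if $\varphi_0$ has finite rank.
\end{proposition}

For $\varphi=|y-y'|^p$ with $0<p<2$, the kernel $\varphi_0$ is twice the covariance of a fractional Brownian motion and has infinite rank. For $p=2$ it equals $2yy'$. Hence, for any positive weight on the penalty, $p=2$ is the only exponent in $(0,2]$ for which the objective is statistically reducible. Under ETH, it is also the only one with an FPTAS in finite constrained MDPs.

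Two questions about finite MDPs remain open. We do not know whether (5) implies (1) in Theorem \ref{thm:main} without LP-representability, or whether an exception as in Theorem \ref{thm:exception} can be LP-representable.

\section{Proofs}\label{sec:proof}

We prove Theorem \ref{thm:main} after the results of Parts 1 and 2, on which it depends.

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Take a representation with error $\epsilon$. Each $\mu_i$ lies in one of the sets $\{\mu:h_j(\mu(u_j))\le t+\epsilon\}$. Such a set is convex, and $\rho\le t+2\epsilon$ on it. Hence it contains at most one $\mu_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
\textbf{Step 1: The terms.} At each level $s$, fix an exposed family of maximum size. For each of its vectors $z_i$, take the term $\max\{s,\mu(u)\}$ with
$$
u(y)=1-\frac4r\big(\ip{R\delta_y}{z_i}-1\big),\qquad\text{so that}\qquad\mu(u)=1-\frac4r\big(\ip{R\mu}{z_i}-1\big).
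$$
Here $\delta_y$ is the point mass at $y$. Add the constant term $\max\{\rho^*,0\}$, twice if there is no other term. The bounds on $M$ and on the functions are immediate.

If $\ip{R\mu}{z_i}\le1$, then $\mu(u)\ge1\ge\rho(\mu)$. Otherwise $R\mu\notin K_s$, so $s>\rho(\mu)-\epsilon$. Thus every term is at least $\rho(\mu)-\epsilon$.

\textbf{Step 2: One term is small.} Fix $\mu$, and let $t$ be the least multiple of $\epsilon$ that exceeds $\rho(\mu)+\epsilon$. If $t>\rho^*-3\epsilon$, the constant term is at most $\rho(\mu)+5\epsilon$. Assume now that $t\le\rho^*-3\epsilon$, and put $x=R\mu$. By \eqref{eq:round}, $(1-r/2)x\notin K_t$, so $\gamma_t(x)\ge1+r/2$.

We use a quantitative form of the classical construction of exposed points as farthest points. For $s\in[t,t+\epsilon]$, let
$$
\Phi(s)=\max_{w\in K_s^\circ}\big\{\ip xw+\lambda|w|^2\big\}.
$$
This function is nondecreasing, with values in $[0,3/r]$. The interval $[t,t+\epsilon]$ consists of $J$ intervals of length $2\eta$. For one of them, say $[s,s+2\eta]$, we have $\Phi(s+2\eta)-\Phi(s)\le\lambda\tau^2$. Let $z$ attain $\Phi(s)$, and put $x'=x+2\lambda z$. Since $\lambda|z|^2\le r/8$,
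\begin{equation}\label{eq:margin}
\ip{x'}z\ge\ip xz\ge\gamma_s(x)-r/8\ge1+3r/8.
\end{equation}
For every $w$ we have the identity
\begin{equation}\label{eq:identity}
\ip xw+\lambda|w|^2=\Phi(s)+\ip{x'}{w-z}+\lambda|w-z|^2.
\end{equation}
For $w\in K_s^\circ$ it gives $\ip{x'}{w-z}\le0$, so $\gamma_s(x')=\ip{x'}z$. Hence $\hat x=x'/\ip{x'}z$ lies on the boundary of $K_s$. It also lies between $o$ and $x'$, which are interior to $\Delta$ by \eqref{eq:round}. By continuity, $\rho(\hat x)=s$.

If $w\in K_{s+2\eta}^\circ$ and $\ip{\hat x}w\ge1$, then $\ip{x'}{w-z}\ge0$, and \eqref{eq:identity} gives $\lambda|w-z|^2\le\lambda\tau^2$. So $(\hat x,z)$ is exposed at level $s$. By maximality, some $z_i$ at this level is within $\sigma$ of $z$. By \eqref{eq:margin}, $\ip x{z_i}\ge1+3r/8-2\sigma=1+r/4$. The corresponding term therefore equals $s$, and $s\le t+\epsilon\le\rho(\mu)+3\epsilon$. This proves \eqref{eq:normal}, and with it $\epsilon^CN_\rho(5\epsilon)\le N$.

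\textbf{Step 3: The upper bound on $N$.} Let $(x_i,z_i)$ and $(x_j,z_j)$ be distinct members of an exposed family at level $s$. If the segment $[x_i,x_j]$ missed $K_{s+2\eta}$, strict separation would give $w\in K_{s+2\eta}^\circ$ with $\ip{x_i}w>1$ and $\ip{x_j}w>1$. Then \eqref{eq:exposed} would give $|z_i-z_j|\le2\tau<\sigma$. So the segment contains a law of risk at least $s+2\eta$, and Lemma \ref{lem:mix} yields $N\le N_\rho(\eta/2)$.

\textbf{Step 4: One auxiliary variable.} Let $b\ge1$ be a polynomial bound on the norms and Lipschitz constants of the $u_j$. Let $\bar u(y,\upsilon)$, $\bar s(\upsilon)$ and $q(\upsilon)$ be the piecewise linear interpolations of $u_j(y)$, $s_j$ and $2bj^2$ at the nodes $\upsilon=j/M$. Set
\begin{align*}
f(y,\upsilon)&=\bar u(y,\upsilon)+q(\upsilon),\\
h(a,\upsilon)&=\max\{\bar s(\upsilon),a-q(\upsilon)\}+\frac\epsilon b\big(a-q(\upsilon)\big)+4bM\dist(\upsilon,M^{-1}\Z).
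\end{align*}
The second differences of $f(y,\cdot)$ at the nodes are at least $-4b+4b=0$, so $f$ is convex in $\upsilon$. The function $h$ is strictly increasing in $a$. After the substitution $a=\mu(f(\cdot,\upsilon))$, the sum of the first two terms of $h$ is $4bM$-Lipschitz in $\upsilon$. The minimum over $\upsilon$ is therefore attained at a node. At the node $j/M$, the value is within $\epsilon$ of $\max\{s_j,\mu(u_j)\}$. Finally, rescale $f$ affinely into $[0,1]$ and undo the rescaling inside $h$. All Lipschitz constants are then $O(bM^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
The claim is trivial if $N=1$. Otherwise, take an exposed family of size $N$ at a level $s$, and put $K=K_{s+2\eta}$. The actions are the points of $K$ and $N$ further arms. The action $x\in K$ produces a cost with law $x$. In the $i$th model, arm $i$ produces the law $x_i$, and every other arm produces the law $o\in K$.

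Fix a loss $u$. On $\Delta$ we have $x(u)=o(u)-\ip xw$ for some $w\in\mathbb H$. If $w=0$, every action is optimal. Otherwise, let $w'$ be the positive multiple of $w$ with $\max_{x\in K}\ip x{w'}=1$. The law $x_i$ beats the best action in $K$ only if $\ip{x_i}{w'}>1$. By \eqref{eq:exposed}, this holds for at most one $i$, which depends only on $u$. It suffices to pull that arm $O(\delta^{-2})$ times and compare it with the best action in $K$.

Now consider an $\eta$-optimal policy for $\rho$ in model $i$, and let $p$ be its probability of choosing arm $i$. Its risk is at most $s+\eta$, and its law is within $W_1$-distance $p$ of $K$. Hence $p\ge p_0:=(\eta/c_0)^{1/\beta}$.

Couple a run of a learner in model $i$ with a run in the model where all arms produce $o$. The runs agree until arm $i$ is pulled. Success in model $i$ thus requires that the second run pulls arm $i$ or gives it final probability at least $p_0$. With $m$ episodes, at most $m+1/p_0$ arms have one of these properties. Summing over $i$ gives $2N/3\le m+1/p_0$, and Proposition \ref{prop:structure} completes the proof.
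\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
Let $k'=\lceil3\log_2N\rceil\le k_0$. For $j\le k'$, take independent functions $\ell_j(w)=\ip{a_j}w+b_j$, where $a_j$ is a centred Gaussian vector with covariance $\sigma^{-2}I$ and $b_j$ is independently uniform on $[0,2)$. Give $z_i$ the binary word formed by the parities of the numbers $\lfloor\ell_j(z_i)\rfloor$.

For $i\ne i'$, the variable $g=\ip{a_j}{z_i-z_{i'}}$ is centred Gaussian with variance at least $1$. Given $a_j$, the $j$th bits of the two words differ with probability
$$
\dist(g,2\Z)=\frac12-\frac4{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos(\pi lg)}{l^2}.
$$
The mean of this quantity is at least $(1-e^{-\pi^2/2})/2>0.49$. So the probability that some two words coincide is at most $\frac12N^2(0.51)^{k'}<1/2$.

Call $i$ unsafe if some $\ell_j(z_i)$ is within $\theta$ of $\Z$. This has probability at most $2\theta k'\le1/10$. By Markov's inequality, more than half of the indices are unsafe with probability at most $1/5$. Also $\E\sum_j|a_j|^2\le k_0^2/\sigma^2$, so $\max_j|a_j|>3k_0/\sigma$ with probability at most $1/9$. Fix an outcome that avoids these three events. Rounding the coefficients to inverse polynomial precision preserves the words of the safe indices, a margin $\theta/2$ for them, and the bounds $|a_j|\le G$ and $|b_j|\le2$.

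The safe indices carry at least $N/2\ge\sqrt N$ distinct words. Let $d\ge1$ be the largest number of coordinates on which these words show all $2^d$ patterns. The Sauer--Shelah lemma \citep{S72} bounds the number of words by $\sum_{j\le d}\binom{k'}j\le(ek'/d)^d$. Since $k'\le4\log_2N$, we get $d\ge c_1\log_2N$. Keep $k$ of these coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plan}]
By Proposition \ref{prop:structure}, we may choose $C$ so that $\epsilon^CN_\rho(5\epsilon)\le N/4$. Then $k\ge1$ forces $N\ge4$. Take an exposed family of size $N$ at a level $s$, and the functions $\ell_j$ of Lemma \ref{lem:hash}. Let $Q$ be a closed convex set, to be specified later, with
\begin{equation}\label{eq:sandwich}
K_{s+2\eta}\subset Q\subset K_{s+\eta},
\end{equation}
and let $\gamma_Q$ be its gauge.

\textbf{Step 1: A convex set that encodes the formula.} We may assume that the formula has a clause that is not a tautology. A \emph{bad cell} $E$ consists of a clause, with set of variables $I$, and integers $(e_j)_{j\in I}$ with $|e_j|\le G/r+3$ whose parities falsify the clause. There are polynomially many bad cells. With $\kappa=8/(r\theta)$, put
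\begin{gather*}
d_E(w)=\sum_{j\in I}\dist\big(\ell_j(w),[e_j,e_j+1]\big),\qquad\Gamma_E(x)=\max_{w\in Q^\circ}\big\{\ip xw-\kappa d_E(w)\big\},\\
\Gamma=\max_E\Gamma_E,\qquad P=\{x\in\Delta:\Gamma(x)\le1\}.
\end{gather*}
The function $\Gamma$ is convex and $\Gamma\le\gamma_Q$. Hence $P$ is convex and $rB\subset Q\subset P\subset2B$.

Suppose that the formula is unsatisfiable. For each $w\in Q^\circ$, the parities of the $\lfloor\ell_j(w)\rfloor$ falsify some clause, so $d_E(w)=0$ for some bad cell. Thus $\Gamma=\gamma_Q$ and $P=Q$, which gives $\min_P\rho\ge s+\eta$.

Suppose that $\omega$ satisfies the formula, and let $z_i$ correspond to $\omega$ in Lemma \ref{lem:hash}. Fix a bad cell $E$ and $w\in Q^\circ\subset K_{s+2\eta}^\circ$ with $\ip{x_i}w\ge1$. By \eqref{eq:exposed}, $|\ell_j(w)-\ell_j(z_i)|\le G\tau=\theta/4$ for all $j$. Since $\omega$ satisfies the clause of $E$, some $j\in I$ has $e_j\ne\lfloor\ell_j(z_i)\rfloor$. Therefore $d_E(w)\ge\theta/4$, and
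$$
\ip{x_i}w-\kappa d_E(w)\le2/r-\kappa\theta/4=0.
$$
The remaining $w\in Q^\circ$ contribute less than $1$ to $\Gamma_E(x_i)$. So $x_i\in P$ and $\min_P\rho\le s$.

It remains to realize $P$ as the set of laws of an MDP. The function $d_E$ is a sum of six terms $(\ip{g_l}w-b_l)^+$, some possibly zero, with polynomially bounded rational coefficients. Write $\kappa a^+=\max_{0\le\xi\le\kappa}\xi a$ and apply the minimax theorem to obtain
\begin{equation}\label{eq:dual}
\Gamma_E(x)=\min_{\xi\in[0,\kappa]^6}\Big\{\gamma_Q\Big(x-\sum_l\xi_lg_l\Big)+\sum_l\xi_lb_l\Big\}.
\end{equation}

\textbf{Step 2: The evaluable case.} Approximate values of $\rho$ need not determine any single level set accurately, so we average over levels. Define $Q$ by the gauge $\gamma_Q=\eta^{-1}\int_{s+\eta}^{s+2\eta}\gamma_t\,\mathrm dt$. Then \eqref{eq:sandwich} holds. Since $\gamma_t(x)$ is the length of $\{a>0:x/a\notin K_t\}$,
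$$
\gamma_Q(x)=\int_0^{|x|/r}\chi(x/a)\,\mathrm da,
$$
where $\chi=1$ outside $\Delta$ and $\chi=\min\{1,(s+2\eta-\rho)^+/\eta\}$ on $\Delta$. The integrand is monotone in $a$, with values in $[0,1]$, so a Riemann sum with step $\delta$ has error at most $\delta$. Thus $\gamma_Q(x)$ can be computed within $\delta$ in time polynomial in $1/\epsilon$, $1/\delta$, $|x|$ and the bit size of $x$. As $\gamma_Q$ is $r^{-1}$-Lipschitz, a six-dimensional grid search in \eqref{eq:dual} does the same for $\Gamma$.

If $x\in\Delta$ and $\Gamma(x)\le1+\delta$, then $x/(1+\delta)\in P$, because $\Gamma(0)\le0$. We therefore have a polynomial-time test that certifies either $\dist(x,P)\le2\delta$ or $x\notin P$. We now use \citet[Theorems 14 and 15]{LSV18}. For a convex body with $rB\subset P\subset2B$ and a linear function of unit norm, they find with probability at least $1-\delta$ a point within $\delta$ of $P$ whose value exceeds the minimum by at most $\delta$. The expected running time and the reciprocal of the required membership tolerance are polynomial in $n/(r\delta)$. Dividing such a point by $1+\delta/r$ moves it into $P$.

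Repeat this procedure with a time limit, keep the best rescaled output that passes the test, and rescale it once more into $P$. Its excess value is $O(\delta/r)$, and the failure probability is exponentially small in the number of repetitions. There are only $2^{\mathrm{poly}(m/\epsilon)}$ pairs of a formula and an input loss. So one string of random bits works for all of them, and we add it to the advice. For a suitable inverse polynomial $\delta$, we obtain a solver of precision $m$ for the one-period MDP in which the action $x\in P$ produces a cost with law $x$. The set of laws of this MDP is $P$.

\textbf{Step 3: The LP-representable case.} Take $Q$ satisfying \eqref{eq:sandwich} from Definition \ref{def:lp}. By \eqref{eq:dual}, $\Gamma_E(x)\le1$ if and only if there is $\xi\in[0,\kappa]^6$ with
$$
a:=1-\sum_l\xi_lb_l\ge0\qquad\text{and}\qquad x-\sum_l\xi_lg_l\in aQ.
$$
The last condition is described by multiplying the right-hand sides of the inequalities for $Q$ by $a$, and is thus linear in all variables. Hence $P$ is the projection onto $x$ of a polytope of polynomial bit size in variables $(x,x')$. After a rational affine change of $x'$ and the addition of one slack variable, $x'$ is a probability vector.

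In the first period, let the agent choose a coordinate of $x'$ at no cost and move to the second state. In the second period, let it choose $j\in\{0,\dots,n\}$ and pay $j/n$. The laws $x'$ and $x$ of the two actions can be chosen freely, and each linear inequality in $(x,x')$ is an expectation constraint. The feasible laws of $Y$ are exactly the points of $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (1). The outer objective in Definition \ref{def:rep} is $2\Lambda^2$-Lipschitz in $\upsilon$. Restricting $\upsilon$ to a grid of $O(\Lambda^2/\epsilon)$ points gives total error $2\epsilon$, which proves (2).

For each grid point, find a policy $\pi_\upsilon$ and a number $V_\upsilon$ within $\epsilon/\Lambda$ of both $\mu^{\pi_\upsilon}(f(\cdot,\upsilon))$ and the value of that inner problem. The minimum of $h(V_\upsilon,\upsilon)$ over the grid is within $3\epsilon$ of the optimal risk, and the corresponding policy is $6\epsilon$-optimal. For (3), we obtain $(\pi_\upsilon,V_\upsilon)$ by repeating the given learner and evaluating its outputs on fresh episodes. For (4), we call the solver on a piecewise linear approximation of $f(\cdot,\upsilon)$. For (5), we round the costs $c$ down to a grid of spacing at most $\epsilon/(4T\Lambda^2)$ and solve the linear program of the augmented MDP. In the last two cases, the advice consists of approximate values of $f$ and $h$ on polynomial grids.

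Next, (2) implies (1) by Proposition \ref{prop:structure}, because $N\le N_\rho(\eta/2)$ is then polynomial.

Assume (3). Take the union of the classes in Theorem \ref{thm:learn} over $\epsilon=2^{-j}$, and let the initial state reveal $j$. In this class, all inner problems are learned with $O(\delta^{-2})$ episodes. Hence $\rho$ is learned to accuracy $\eta$ with polynomially many episodes, and $N_\rho(5\epsilon)$ is polynomial along $\epsilon=2^{-j}$. Since $N_\rho$ is monotone, (2) follows.

Finally, assume ETH. If (4) holds, then $\rho$ is evaluable: apply the planner to the evident solver for an MDP with one action and the given law of the cost. Thus Theorem \ref{thm:plan}(1) applies. If instead (5) holds and $\rho$ is LP-representable, Theorem \ref{thm:plan}(2) applies. In either case, planning to accuracy $\eta/3$ gives circuits of size polynomial in $1/\epsilon$ for 3-SAT on $\lfloor c_1\log_2(\epsilon^CN_\rho(5\epsilon))\rfloor$ variables, whenever this number is positive. By ETH, the number is at most $O(\log(1/\epsilon))$. This gives (2).
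\end{proof}

The notation in the next two proofs is independent of Section \ref{sec:geometry}.

\begin{proof}[Proof of Proposition \ref{prop:circuit}]
\textbf{Step 1: The family.} Put $w_{D+1}=1$ and, for $L=D,\dots,1$,
$$
t_L=2Lw_{L+1}^2,\qquad w_L=8Lt_L^2+1.
$$
Then $w_1>\dots>w_{D+1}$. Let $n$ be sufficiently large in terms of $D$, and such that each $q_L=n^{1/(2t_L)}$ is a power of two. Regard $V_L=(\F_{n^L})^{2t_L}$ as a vector space over $\F_{q_L}$, and let
$$
\Sigma_L=\big\{(a,ab,\dots,ab^{2t_L-1}):a,b\in\F_{n^L}\big\}\subset V_L.
$$
For $x\in\{1,\dots,n\}$, choose independent uniformly random linear forms $g_{L,x}:V_L\to\F_{q_L}$. The $L$th \emph{layer} of $\mathcal F_D$ consists of the sets
$$
F_L(v)=\{x:g_{L,x}(v)=1\},\qquad v\in\Sigma_L.
$$
This follows the constructions of almost independent variables by \citet{NN93} and \citet{AGHP92}. With probability tending to one as $n\to\infty$, the following three properties hold.
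\begin{itemize}
\item[(a)] \emph{Any $t_L$ forms of layer $L$ are linearly independent.} The failure probability is at most $n^{t_L}q_L^{t_L}/|V_L|=n^{t_L+1/2-2Lt_L}$.
\item[(b)] \emph{The common kernel of any $w_L$ forms of layer $L$ has fewer than $n^2$ elements.} A subspace with $n^2$ elements has dimension $4t_L$, so there are at most $|V_L|^{4t_L}=n^{w_L-1}$ such subspaces. A form vanishes on a given one with probability $n^{-2}$. The failure probability is at most $n^{w_L}n^{w_L-1}n^{-2w_L}=1/n$.
\item[(c)] \emph{If $0\ne v\in\Sigma_D$, $v'\in\Sigma_L$ and $(L,v')\ne(D,v)$, then $F_D(v)\not\subset F_L(v')$.} Independently for each $x$, we have $x\in F_D(v)\setminus F_L(v')$ with probability at least $1/(2q_D)$. Indeed, the two membership events are independent unless $L=D$ and $v'$ is a multiple of $v$, in which case they are disjoint. The failure probability is at most $Dn^{4D}\exp(-\sqrt n/2)$.
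\end{itemize}
Fix forms with these properties. Together with descriptions of the fields, they are the advice. The set $\Sigma_D$ has $(n^D-1)n^D$ nonzero elements, so (c) proves (1).

\textbf{Step 2: A hitting property.} Fix $L$, and abbreviate $t=t_L$, $q=q_L$ and $w=w_{L+1}$. Put $p=n^{1/w}$, which is an integer. Let $F=F_L(v)$, where $v$ comes from a uniform pair $(a,b)$.

Every nonzero linear form on $V_L$ takes at $v$ the value $\operatorname{Tr}(aU(b))$, for a nonzero polynomial $U$ of degree less than $2t$. Given $b$, this value is uniform unless $U(b)=0$. So a nontrivial additive character of it has mean at most $\delta:=2t/n^L$ in absolute value. By (a) and Fourier inversion, for $|I|\le t$ every value of $(g_{L,x}(v))_{x\in I}$ has probability within $\delta$ of $q^{-|I|}$. Since $q^t=\sqrt n$, we obtain
\begin{equation}\label{eq:contain}
\mathbb P(I\subset F)\ge n^{-1/2}-\delta\ge1/n\qquad\text{if }|I|\le w.
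\end{equation}
We claim that, for pairwise disjoint sets $I_1,\dots,I_p$ of size at most $w$,
\begin{equation}\label{eq:hit}
\mathbb P(F\text{ contains none of the }I_j)\le n^{2-L}.
\end{equation}
Let $X_j=q^{|I_j|}\mathbf 1\{I_j\subset F\}-1$ and $d=2Lw$, so that $dw=t$. On the event in \eqref{eq:hit}, $\sum_jX_j=-p$. Expand $(\sum_jX_j)^d$ into $p^d$ products. Each product involves at most $t$ forms and is bounded by $q^t=\sqrt n$. Its mean is therefore within $q^{2t}\delta=n\delta$ of its mean under independent uniform values of the forms. The latter mean vanishes unless every index that occurs does so at least twice, and there are at most $d^dp^{d/2}$ such products. As $d$ is even, Markov's inequality bounds the probability by
$$
d^d\sqrt n\,p^{-d/2}+n\delta=(d^d\sqrt n+2tn)\,n^{-L}\le n^{2-L}.
$$

\textbf{Step 3: The algorithm.} Let $L$ be the least integer with $n^L>Sn^7$. List all members of the layers up to $\min\{L,D\}$. There are at most $2n^{2L}\le2(Sn^8)^2$ of them. If $L\ge D$, stop. Otherwise, take $w$ and $p$ as in Step 2.

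A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set, its core. Its petals are its members with the core removed. By \citet{ER60}, more than $w!\,p^w$ sets of size at most $w$ include a sunflower with $p$ members, and the greedy proof finds one in polynomial time. Note that $w!\,p^w=w!\,n\le n^2$.

Assign to each gate a family of at most $n^2$ sets of size at most $w$, called its terms. The input $x$ has the single term $\{x\}$, the constant $1$ has the single term $\emptyset$, and the constant $0$ has none. At an OR gate, take the union of the two families. At an AND gate, take all unions of one term from each family, and \emph{discard} those of size greater than $w$. Then, while more than $n^2$ terms remain, replace a sunflower with $p$ members by its core. In total, at most $Sn^4$ sets are discarded and at most $Sn^4$ sunflowers are replaced.

For each discarded set $I$ and each layer $L'>L$, solve the linear system $g_{L',x}(v)=1$ for $x\in I$. Since $|I|>w\ge w_{L'}$, it has fewer than $n^2$ solutions by (b). List $F_{L'}(v)$ for each solution in $\Sigma_{L'}$; membership in $\Sigma_{L'}$ is tested by reading $a$ and $b$ from the first two coordinates. As $n$ is large compared with all the dimensions involved, the total time is $(Sn)^{O(1)}$ with an absolute exponent.

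\textbf{Step 4: Correctness.} Induction over the gates gives two facts about any set $F$.
\begin{itemize}
\item[(i)] If $F$ contains no discarded set and a gate accepts $F$, then $F$ contains a term of that gate.
\item[(ii)] If $F$ contains a petal of every replaced sunflower and a term of a gate, then that gate accepts $F$.
\end{itemize}
For (ii), observe that a set containing the core and a petal contains a member of the sunflower.

Suppose that the circuit accepts a member of $\mathcal F_D$ that was not listed. This member belongs to a layer above $L$, so it contains no discarded set. By (i), the output gate has a term $I$. By \eqref{eq:contain}, a random member of layer $L$ contains $I$ with probability at least $1/n$. By \eqref{eq:hit}, the probability that there is a replaced sunflower none of whose petals it contains is at most $Sn^4n^{2-L}<1/n$. By (ii), the circuit accepts some member of layer $L$, and all of these were listed.
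\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exception}]
Take the families $\mathcal F_D$ of Proposition \ref{prop:circuit} on ground sets of sizes $n_D$, where $n_1\ge2$ and $n_{D+1}\ge4n_D$. Identify $x\in\{1,\dots,n_D\}$ with the point $1/n_D+x/n_D^2$ of the block $(1/n_D,2/n_D]$. Let $\mathcal F=\bigcup_D\mathcal F_D$. As an infimum of expectations of $1$-Lipschitz losses, $\rho$ is concave and $1$-Lipschitz.

Fix $D$, and write $n=n_D$. The uniform law on a nonempty maximal member of $\mathcal F_D$ has risk zero. Let $F\ne F'$ be two such members. Every member of $\mathcal F$ misses a point of $F\cup F'$, and is at distance at least $n^{-2}$ from that point. So the equal mixture of the two uniform laws has risk at least $1/(2n^3)$. Lemma \ref{lem:mix} gives $N_\rho(1/(5n^3))\ge n^D$. Since $D$ is arbitrary, $N_\rho$ is not polynomial.

Now fix a finite MDP and $\epsilon$ with $1/\epsilon$ an integer. The optimal risk is $\inf_FV(F)$, where $V(F)=\inf_\pi\mu^\pi(\dist(\cdot,F))$. If $n_D>1/\epsilon$, then $|\dist(y,F)-y|\le2\epsilon$ for all nonempty $F\in\mathcal F_D$. All these blocks can thus be replaced by the single loss $u(y)=y$. There remain $O(\log(1/\epsilon))$ blocks, each with $n_D\le1/\epsilon$.

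Fix one of them, and round the costs down to multiples of $\epsilon/T$. Backward induction on the augmented state space computes $V(F)$ within $\epsilon$ from the terminal values $\dist(y,F)$. It uses a polynomial number $m$ of operations, each a minimum or a convex combination of two values. Round the terminal values and all intermediate results up to multiples of $\delta=\epsilon/(m+1)$. The operations are nonexpansive in the maximum norm, so the result $\tilde V(F)$ is within $2\epsilon$ of $V(F)$.

Represent each value $a$ by the bits $[a\le j\delta]$ for $0\le j\le1/\delta$. For a terminal value, such a bit is a constant or an OR of the bits $[x\in F]$. For a rounded operation $\operatorname{op}$, monotonicity gives
$$
[\operatorname{op}(a,a')\le j\delta]=\bigvee_{\operatorname{op}(i\delta,\,i'\delta)\le j\delta}[a\le i\delta]\wedge[a'\le i'\delta].
$$
Hence, for each $j$, we can construct in polynomial time a monotone circuit for $[\tilde V(F)\le j\delta]$. Apply Proposition \ref{prop:circuit} to each of these circuits. The union of the lists contains a minimizer of $\tilde V$ over $\mathcal F_D$.

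Finally, solve to accuracy $\epsilon$ the inner problems of all listed sets in all remaining blocks, and of the loss $u(y)=y$. The best value is within $O(\epsilon)$ of the optimal risk, and its policy is $O(\epsilon)$-optimal. The exponent of the running time is absolute, because the exponents in Proposition \ref{prop:circuit} do not depend on $D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dispersion}]
H\"older continuity follows by coupling. Put $\mathcal E(\nu)=\iint\varphi_0\,\mathrm d\nu\,\mathrm d\nu\ge0$. Then $\rho(\mu)$ is an affine function of $\mu$ minus $\mathcal E(\mu)$. So $\rho$ is concave, and
\begin{equation}\label{eq:midpoint}
\rho\Big(\frac{\mu+\nu}2\Big)=\frac{\rho(\mu)+\rho(\nu)}2+\frac{\mathcal E(\mu-\nu)}4.
\end{equation}
On $\Delta_n$, the form $\mathcal E$ is a sum of $n+1$ squares of linear forms with bounded coefficients. Round the coefficients, and replace each square by a maximum of polynomially many tangents. The superlevel sets of the resulting function show that $\rho$ is LP-representable.

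If $\varphi_0$ has finite rank $d$, then $\varphi_0(y,y')=\ip{\psi(y)}{\psi(y')}$ for a continuous $\psi:[0,1]\to\R^d$, and
$$
-\mathcal E(\mu)=\min_{v\in\R^d}\big\{|v|^2-2\ip v{\mu(\psi)}\big\}.
$$
Restricting $v$ to a $\sqrt\epsilon$-net of a fixed ball gives $N_\rho(\epsilon)=O(\epsilon^{-d/2})$.

If the rank is infinite, then for each $d$ there are points $y_1,\dots,y_d$ at which the Gram matrix of $\varphi_0$ is positive definite. Since $\varphi_0(0,\cdot)=0$, there are $\Omega_d(\epsilon^{-d/2})$ laws on $\{0,y_1,\dots,y_d\}$ whose pairwise differences have $\mathcal E>12\epsilon$. A fraction $\Omega(\epsilon)$ of them have their risks in one interval $[t-\epsilon,t]$. By \eqref{eq:midpoint} and Lemma \ref{lem:mix}, $N_\rho(\epsilon)=\Omega_d(\epsilon^{1-d/2})$. As $d$ is arbitrary, $N_\rho$ is not polynomial.
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem[Alon and Boppana(1987)]{AB87} Alon, N. and Boppana, R. (1987). The monotone circuit complexity of Boolean functions. \emph{Combinatorica}, 7.
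\bibitem[Alon et~al.(1992)]{AGHP92} Alon, N., Goldreich, O., H{\aa}stad, J., and Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 3.
\bibitem[Altman(1999)]{A99} Altman, E. (1999). \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC.
\bibitem[B\"auerle and Glauner(2021)]{BG21} B\"auerle, N. and Glauner, A. (2021). Minimizing spectral risk measures applied to Markov decision processes. \emph{Mathematical Methods of Operations Research}, 94.
\bibitem[B\"auerle and Ott(2011)]{BO11} B\"auerle, N. and Ott, J. (2011). Markov decision processes with Average-Value-at-Risk criteria. \emph{Mathematical Methods of Operations Research}, 74.
\bibitem[Brieden et~al.(2001)]{B01} Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lov\'asz, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48.
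\bibitem[Cerreia-Vioglio et~al.(2011)]{CMMM11} Cerreia-Vioglio, S., Maccheroni, F., Marinacci, M., and Montrucchio, L. (2011). Complete monotone quasiconcave duality. \emph{Mathematics of Operations Research}, 36.
\bibitem[Ch\'avez and Li(2026)]{CL26} Ch\'avez, C. and Li, Y. (2026). Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.
\bibitem[Datar et~al.(2004)]{DIIM04} Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V. (2004). Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{Symposium on Computational Geometry}.
\bibitem[Eisenbrand et~al.(2026)]{ERRS26} Eisenbrand, F., Rothvoss, T., Russo, M., and Skorupinski, R. (2026). Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183.
\bibitem[Erd\H{o}s and Rado(1960)]{ER60} Erd\H{o}s, P. and Rado, R. (1960). Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35.
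\bibitem[Frongillo and Kash(2021)]{FK21} Frongillo, R. and Kash, I. (2021). Elicitation complexity of statistical properties. \emph{Biometrika}, 108.
\bibitem[Goyal and Ravi(2013)]{GR13} Goyal, V. and Ravi, R. (2013). An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. \emph{Operations Research Letters}, 41.
\bibitem[Han et~al.(2025)]{HLY25} Han, S., Liu, Y., and Yu, X. (2025). Risk-sensitive reinforcement learning based on convex scoring functions. arXiv:2505.04553.
\bibitem[Impagliazzo and Paturi(2001)]{IP01} Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62.
\bibitem[Jukna(2015)]{J15} Jukna, S. (2015). Lower bounds for tropical circuits and dynamic programs. \emph{Theory of Computing Systems}, 57.
\bibitem[Knauer et~al.(2015)]{KKW15} Knauer, C., K\"onig, S., and Werner, D. (2015). Fixed-parameter complexity and approximability of norm maximization. \emph{Discrete \& Computational Geometry}, 53.
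\bibitem[Lee et~al.(2018)]{LSV18} Lee, Y.~T., Sidford, A., and Vempala, S. (2018). Efficient convex optimization with membership oracles. In \emph{Conference on Learning Theory}. Theorem numbers refer to arXiv:1706.07357.
\bibitem[Mannor and Tsitsiklis(2013)]{MT13} Mannor, S. and Tsitsiklis, J. (2013). Algorithmic aspects of mean-variance optimization in Markov decision processes. \emph{European Journal of Operational Research}, 231.
\bibitem[Naor and Naor(1993)]{NN93} Naor, J. and Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM Journal on Computing}, 22.
\bibitem[Razborov(1985)]{R85} Razborov, A. (1985). Lower bounds on the monotone complexity of some Boolean functions. \emph{Doklady Akademii Nauk SSSR}, 281.
\bibitem[Sauer(1972)]{S72} Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13.
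\bibitem[Wang et~al.(2024)]{WLKS24} Wang, K., Liang, D., Kallus, N., and Sun, W. (2024). A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323.
\end{thebibliography}

\end{document}
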